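# Online SGD for multi-spiked tensor PCA: optimal sample complexity, growing rank, and exact recovery without separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online stochastic gradient descent (SGD) on the Stiefel manifold for estimating $r$ orthogonal spikes from $M$ noisy observations of a tensor of order $p\ge3$ in dimension $N$. Ben Arous, Gerbelot and Piccolo proved that, for fixed $r$ and positive initial correlations, all spikes are recovered up to a permutation when $M\gg N^{p-2}\log N$. We prove that $M\gg N^{p-2}$ suffices, whatever the initial signs, and uniformly in the rank for $r\le N^{c}$. For fixed $r$ this condition is also necessary, for every constant step size. For fixed $r$, the same sample size recovers the spikes in the order of their signal-to-noise ratios as soon as these are distinct. We use step sizes at which the gradient noise is as strong as the signal. The rescaled correlations then behave like independent explosive diffusions, and the recovered permutation is the greedy matching of their explosion times.

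## 1. Introduction

Tensor PCA [13] is a standard test case for gradient methods on non-convex random landscapes. When there are several spikes, the algorithm must leave the uninformative region once for each of them, and the estimators compete for the same directions.

Ben Arous, Gerbelot and Piccolo [1] analyzed this competition for online SGD. They found that the spikes are recovered one at a time, a mechanism they call *sequential elimination*. Their main theorem [1, Theorem 1.3] concerns a fixed number $r$ of spikes and an order $p\ge3$. It gives recovery up to a permutation from $M\gg N^{p-2}\log N$ samples, conditionally on all $r^2$ initial correlations being positive. They remove this conditioning for even $p$, but not for odd $p$. The theorem also gives exact recovery with probability at least $1-1/\eta$, provided consecutive signal-to-noise ratios (SNRs) differ by a factor $C(\eta\sqrt{\log\eta})^{p-2}$.

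The step size in [1] is chosen small enough to make the noise negligible, so the initialization decides the outcome. This leaves three questions.

1. What is the exact order of the sample complexity, and does it grow with the rank?
2. Are the sign condition and the separation of the SNRs needed?
3. What determines the recovered permutation when the noise is not negligible?

We address these questions for the same algorithm, run with larger steps.

### 1.1. Setting

Fix $p\ge3$. We observe independent tensors

$$Y^t=W^t+\sqrt N\sum_{i=1}^r\lambda_i v_i^{\otimes p},\qquad t=1,\dots,M .$$

The columns of $V=[v_1,\dots,v_r]$ are orthonormal, and $\lambda_1\ge\dots\ge\lambda_r>0$. The entries of $W^t$ are i.i.d. with a fixed centered sub-Gaussian law, normalized to have variance one.

On $\mathrm{St}(N,r)=\{X=[x_1,\dots,x_r]:X^\top X=I\}$ we use the loss

$$\mathcal L(X;Y)=-\sum_{j=1}^r\mu_j\langle Y,x_j^{\otimes p}\rangle ,$$

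with weights $\mu_j\in[C_0^{-1},C_0]$ for a fixed $C_0\ge1$. The choice in [1], where the SNRs are of order one, is $\mu_j=\lambda_j$.

Write $\mathrm{sym}(A)=(A+A^\top)/2$, and let $\Pi_XA=A-X\,\mathrm{sym}(X^\top A)$ be the orthogonal projection onto the tangent space at $X$. Online SGD with step size $\delta$ and polar retraction is

$$X_{t+1}=\Big(X_t+\frac\delta NG_t\Big)\Big(I+\frac{\delta^2}{N^2}G_t^\top G_t\Big)^{-1/2},\qquad G_t=-\Pi_{X_t}\nabla\mathcal L(X_t;Y^{t+1}).\tag{1.1}$$

The initial point $X_0$ is independent of the data. The *correlations* are $m_{ij}(t)=\langle v_i,x_j(t)\rangle$, and we put $z_{ij}=\sqrt N\,m_{ij}$. We always assume that $M$ is at most polynomial in $N$, and we write

$$M=\alpha N^{p-2},\qquad \delta=aN^{-\frac{p-3}2}.$$

The notation $x_N\ll y_N$ means $x_N/y_N\to0$.

### 1.2. Main results

The first result allows the rank and the SNRs to depend on $N$. Its hypothesis is

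$$r\le N^c,\qquad a,\lambda_1,\dots,\lambda_r\in[N^{-c},N^c],\qquad \max_{i,j}|z_{ij}(0)|\le N^c.\tag{H}$$

The last condition holds with probability tending to one if $X_0$ is uniform on $\mathrm{St}(N,r)$. It also holds if $X_0$ is orthogonal to every spike.

**Theorem 1.1 (Recovery of all spikes).** *There is $c=c(p)>0$ with the following property. Assume (H), $a\le C_0\lambda_r$ and $\alpha\gg a^{-2}(a/\lambda_r)^{2/p}$. Then, with probability tending to one, there is a permutation $\pi$ such that*

$$|m_{\pi(j)j}(M)|\ge1-N^{-1/3}\quad\text{for all }j\le r .$$

*For odd $p$ these correlations are positive. In particular, the step size $a=\lambda_r$ recovers all spikes as soon as*

$$M\gg\lambda_r^{-2}N^{p-2}.$$

The last bound contains no logarithm and does not depend on $r$. No assumption is made on the initial signs.

The remaining results concern the setting of [1]:

$$r,\ (\lambda_i),\ (\mu_j)\text{ are fixed, and }X_0\text{ is uniform on }\mathrm{St}(N,r).\tag{F}$$

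**Remark 1.2.** In our notation, the step sizes of [1] are $\alpha^{-1}\ll a\ll(\alpha\log N)^{-1/2}$. Assume (F), and for odd $p$ condition on positive initial correlations. Then the conclusion of Theorem 1.1 holds for all $\alpha^{-1}\ll a=O(1)$ with $a\ge N^{-c}$. This is proved in Subsection 5.4.

No choice of step size lowers the order of the sample size further.

**Theorem 1.3 (Matching lower bound).** *Assume (F), and let $\delta=\delta(N)>0$ be arbitrary. Let $q_N$ be the probability that $|m_{ij}(t)|\le N^{-1/4}$ for all $i,j$ and all $t\le M$. If $M=O(N^{p-2})$, then $\liminf q_N>0$. If $M\ll N^{p-2}$, then $q_N\to1$.*

To describe the permutation, we attach to each entry $e=(i,j)$ the quantities

$$\nu_e=\nu_j=p\mu_j^2,\qquad \kappa_e=\frac{2\lambda_i}{a\mu_j},\qquad U_e(z)=\frac{z^2}2-\kappa_e\frac{z^p}p,\qquad b_e=-\frac{\nu_e}2U_e'.\tag{1.2}$$

The potential $U_e$ has a well at $0$ and a barrier of height

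$$H_e=\frac{p-2}{2p}\Big(\frac{a\mu_j}{2\lambda_i}\Big)^{\frac2{p-2}}.$$

For an unlimited stream of samples, let $T_j$ be the first time at which $\max_i|m_{ij}|\ge1/2$, and let $\pi_N(j)$ be the maximizing index at that time.

**Theorem 1.4 (Exact recovery without separation).** *Assume (F), $\lambda_1>\dots>\lambda_r$, $\mu_1<\dots<\mu_r$ and $1\ll a\ll(\log N)^{(p-2)/2}$. Then, in probability,*

$$T_j=N^{p-2}\exp\big((1+o(1))H_{jj}\big).$$

*If moreover $\liminf(\log\alpha)/H_{rr}>1$, then*

$$\mathbb P\big(|m_{jj}(M)|\ge1-N^{-1/3}\text{ for all }j\big)\to1 .$$

For any $M\gg N^{p-2}$, the choice $a=(\log\alpha)^{(p-2)/4}$ meets these conditions, and it requires no knowledge of the SNRs. By contrast, for the step sizes of [1] and fixed SNRs, the probability of exact recovery stays bounded away from one when $r\ge2$, by [1, Theorem 1.5].

The weights in Theorem 1.4 are *increasing*. For the decreasing weights $\mu_j=\lambda_j$ of [1], the theorem applies after reversing the columns, so $x_{r+1-i}$ recovers $v_i$. The reason is that a smaller weight gives a smaller effective step, and hence a lower barrier.

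The last result describes the regime between small and large steps. Let $Z_e$ be independent solutions of

$$dZ_e=b_e(Z_e)\,ds+\sqrt{\nu_e}\,dB_e,\qquad Z_e(0)\sim\mathcal N(0,1),\tag{1.3}$$

and let $\zeta_e$ be their explosion times. These are almost surely finite and distinct. Choose the entry with the smallest $\zeta_e$, delete its row and column, and repeat. The chosen entries form a set $\{(\pi(j),j)\}_{j\le r}$ for a random permutation $\pi$.

**Theorem 1.5 (Limit law at the critical step size).** *Assume (F) and $a\to a_\infty\in(0,\infty)$, and use $a_\infty$ in (1.3). Then*

$$\big(\pi_N(j),\ a^2N^{2-p}\,T_j\big)_{j\le r}\ \Longrightarrow\ \big(\pi(j),\ \zeta_{\pi(j)j}\big)_{j\le r}.$$

We do not treat the matrix case $p=2$. The exponent $c(p)$ is small and has not been optimized.

### 1.3. Related works

The closest work is [1], from which we take the algorithm, the picture of sequential elimination and the idea of a greedy selection. There the greedy rule acts on the initial correlations, whereas here it acts on explosion times created by the noise. The companion papers [2] treat Langevin dynamics and gradient flow. For one spike, the exponent $p-2$ for online SGD is due to Ben Arous, Gheissari and Jagannath [3], and [1] notes that the logarithm can be removed in that case.

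For two-layer networks with an even activation, Ren, Nichani, Wu and Lee [12] recover up to a small power of the dimension many orthogonal features. Their argument uses gaps between initial correlations, and their sample size has a polynomial factor in the number of features.

Diffusive limits of SGD near fixed points, and the corrector drift that appears at critical step sizes, were developed in [4]. Rangriz [11] obtains Ornstein–Uhlenbeck limits for single-index models. Tan and Vershynin [15] showed that the noise lets online SGD solve phase retrieval from an arbitrary initialization. The one-dimensional tools used below are classical. They are the mean explosion time from Feller's test [10, Section 5.5] and Kramers-type exit estimates [8].

Other algorithms need fewer samples for a single spike, down to about $N^{(p-2)/2}$. These include sum-of-squares methods [9], overparameterized gradient methods [6], and averaged Langevin dynamics [5, 16]. Theorem 1.3 concerns only the iterates of (1.1).

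### 1.4. Overview

Section 2 outlines the proofs. Section 3 states the nonasymptotic results and deduces Theorem 1.1. Section 4 contains the one-step and stability estimates, and Section 5 proves the nonasymptotic results. Section 6 proves Theorems 1.3–1.5. Two one-dimensional lemmas are proved in the appendices.

## 2. Outline of proofs

Put

$$\gamma=\delta/\sqrt N=aN^{-\frac{p-2}2}.$$

While the correlations are small, one step changes $z_{ij}$ in three ways. The signal adds $\gamma^2p\lambda_i\mu_jz_{ij}^{p-1}/a$. The retraction adds $-\gamma^2\nu_jz_{ij}/2$. The noise adds a centered variable of variance $\gamma^2\nu_j$. Together these form the Euler scheme for (1.3) with time step $\gamma^2$. In [1] the last two contributions are error terms. We keep them, which raises three difficulties.

**Recovered spikes must not disturb the others.** We show that the correlations in the row and column of a recovered pair fall to about $N^{-p/4}$ and stay there. The proof uses a weighted norm in which the linearized drift is contracting for every matching. Correlations of that size have a negligible effect on the remaining entries.

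**Two entries must not explode together.** The difference of their remaining times to explosion is close to a martingale with an almost deterministic variance. An anti-concentration inequality then makes a near tie polynomially unlikely, which permits a union bound over polynomially many pairs.

**The total time must not grow with $r$.** When $k$ spikes remain, $k^2$ entries are competing. We show that the number of remaining spikes falls from $k$ to $\sqrt k$ in diffusion time $O((\log k)^{2/p-1})$. Since $p\ge3$, these times are summable along the sequence $k,\sqrt k,k^{1/4},\dots$

## 3. Main results in nonasymptotic form

Throughout, $N$ is large. Constants $C$ may depend on $p$, $C_0$ and the law of the noise. In Sections 3–5 we assume (H) and condition on $X_0$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$. We use the scales

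$$L=N^{\frac1{500p}},\qquad K=L^5,\qquad \varepsilon=KN^{-1/2},\qquad\varepsilon'=\varepsilon/L,\qquad\rho=LN^{-p/4}.$$

We write $x\prec y$, or $x=O_\prec(y)$, if $|x|\le N^{C'c}y$ with $C'$ depending only on $p$. For matrices this is meant entrywise. Only finitely many exponents $C'$ occur, and we choose $c$ so small that each $N^{C'c}$ is at most $L^{1/10}$. Thus $r$, $\log N$, $a^{\pm1}$, $\lambda_i^{\pm1}$ and $\kappa_e^{\pm1}$ are all $\prec1$. We will often use

$$K^p=N^{1/100},\qquad\gamma\prec N^{-1/2},\qquad\gamma=aK^{2-p}\varepsilon^{p-2}\le\varepsilon'^{\,p-2},\qquad\rho^2\le\varepsilon'^{\,p-1}.$$

A *matching* is a set of entries $(i,j)$ with distinct rows and distinct columns. An entry outside a matching is *blocked* if it shares a row or a column with a member of the matching. Otherwise it is *free*.

Starting from $\mathcal P_0=\emptyset$, we define matchings $\mathcal P_t$ by looking at the entries that are free for $\mathcal P_{t-1}$.

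- If all of them have $|z_e(t)|<K$, then $\mathcal P_t=\mathcal P_{t-1}$.
- If one of them has $z_e(t)^p\ge K^p$ and all the others have $|z_{e'}(t)|<L^4$, then $e$ is *selected* at time $t$, and $\mathcal P_t=\mathcal P_{t-1}\cup\{e\}$.
- In any other case the procedure *breaks down*, and we set $\tau=t$.

If there is no breakdown, $\tau=\infty$. An entry is *free at time $t$* if $t<\tau$ and it is free for $\mathcal P_t$. Let $\sigma_e$ be the first time at which $e$ is not free, capped at $M$. These are stopping times for the filtration $(\mathcal F_t)$ of the samples.

**Theorem 3.1 (Sequential elimination).** *Statements (a) and (b) below hold w.o.p.*

*(a) For $t\le M$ with $t<\tau$, every entry outside $\mathcal P_t$ has $|m_e(t)|\le\varepsilon$. If $e$ is selected at time $s$, then $m_e(t)^p>0$ and $|m_e(t)|\ge1-2\varepsilon$ for $s+\gamma^{-2}L^{-1}\le t\le\tau\wedge M$.*

*(b) Let $\xi_e(t)$ be the martingale differences defined in Subsection 4.1. For every $e$ and every $t<\sigma_e$,*

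$$z_e(t+1)=z_e(t)+\gamma^2b_e(z_e(t))+\gamma\xi_e(t)+E_e(t),\tag{3.1}$$

*where $|E_e(t)|\le\gamma N^{-1/3}$. For all $s<t\le\sigma_e$,*

$$\sum_{u=s}^{t-1}|E_e(u)|\le N^{-1/3}\big(1+\gamma^2(t-s)\big).$$

*(c) Moreover, $\mathbb P(\tau\le M)\le L^{-1/4}$.*

**Theorem 3.2 (Total search time).** *Suppose also that $a\le C_0\lambda_r$. For every $\eta>0$ there is $C_\eta$, independent of $N$, $r$, $a$ and the SNRs, such that for large $N$*

$$\mathbb P\Big(\gamma^2\max_e\sigma_e\le C_\eta(a/\lambda_r)^{2/p}\Big)\ge1-\eta .$$

**Proof of Theorem 1.1.** We have $\gamma^2M=a^2\alpha\gg(a/\lambda_r)^{2/p}\gg L^{-1}$. By Theorems 3.1(c) and 3.2, with probability tending to one,

$$\tau>M\qquad\text{and}\qquad\max_e\sigma_e+\gamma^{-2}L^{-1}\le M.$$

No entry is free at time $\max_e\sigma_e$, so the matching then has $r$ elements. Theorem 3.1(a) gives the conclusion, since $2\varepsilon\le N^{-1/3}$. ∎

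## 4. Comparison inequalities

### 4.1. Preliminary results

Consider one step from $X=X_t$ with noise $W=W^{t+1}$. Let $\mathbf m=V^\top X$, and let $\Xi$ be the matrix with columns $\Xi_j=\mu_j\nabla\langle W,x_j^{\otimes p}\rangle$. Define

$$S_{ij}=p\lambda_i\mu_jm_{ij}^{p-1},\qquad P=\Pi_X(VS),\qquad F=V^\top P,\qquad\xi=V^\top\Pi_X\Xi,\qquad\Gamma=\frac{G_t^\top G_t}N .$$

Then $G_t=\sqrt NP+\Pi_X\Xi$. By (1.1), the next correlation matrix is exactly

$$\mathbf m^+=\big(\mathbf m+\gamma F+\gamma N^{-1/2}\xi\big)(I+\gamma^2\Gamma)^{-1/2}.\tag{4.1}$$

We write $\xi(t)$ for the value of $\xi$ in the step from $t$ to $t+1$. The next lemma does not involve the step size.

**Lemma 4.1.** *The following hold conditionally on $X$.*

*(a) For every matrix $B$, the variable $\langle B,\xi\rangle$ is centered and has sub-Gaussian norm at most $C\|B\|_F$.*

*(b) If all entries in rows $i$ and $k$ of $\mathbf m$ have modulus at most $\varepsilon$, then $\mathbb E\,\xi_{ij}\xi_{kl}=\nu_j\mathbf 1_{(i,j)=(k,l)}+O_\prec(\varepsilon)$.*

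*(c) W.o.p., $\Gamma=P^\top P+\mathrm{diag}(\nu_j)+O_\prec(N^{-1/2})$.*

*Proof.* Write $\nabla\langle W,x^{\otimes p}\rangle=\mathcal T_xW$, where the adjoint of $\mathcal T_x$ is

$$\mathcal T_x^*y=\sum_{k=1}^px^{\otimes(k-1)}\otimes y\otimes x^{\otimes(p-k)}.$$

The $x_j$ are orthonormal and $p\ge3$, so

$$\mathcal T_{x_j}\mathcal T_{x_l}^*=\mathbf 1_{j=l}\,p\,\big(I+(p-1)x_jx_j^\top\big).\tag{4.2}$$

Hence the linear map $W\mapsto\Xi$ has norm at most $pC_0$. The map $\Xi\mapsto\xi$ has norm at most one, which gives (a).

For (b), write $\xi_{ij}=\langle v_i,\Xi_j\rangle-\sum_lm_{il}\,\mathrm{sym}(X^\top\Xi)_{lj}$. The second term has $L^2$ norm $\prec\varepsilon$, and the covariances of the first terms are given by (4.2).

For (c) we use the Hanson–Wright inequality [14]. For a vector $W$ with independent centered sub-Gaussian coordinates, it states that

$$\mathbb P\big(|W^\top AW-\mathbb EW^\top AW|>x\big)\le2\exp\big(-C^{-1}\min(x^2/\|A\|_F^2,\ x/\|A\|)\big).$$

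The matrix $A=\mathcal T_{x_j}^*\mathcal T_{x_l}$ has rank at most $N$ and norm at most $p^2$. With (4.2), this gives $\Xi^\top\Xi/N=\mathrm{diag}(\nu_j)+O_\prec(N^{-1/2})$ w.o.p.

Also $X^\top\Xi\prec1$ and $P^\top\Xi\prec1$ w.o.p. So $G_t/\sqrt N$ differs from $P+\Xi/\sqrt N$ by $O_\prec(N^{-1/2})$ in operator norm. Expanding $\Gamma$ gives (c). ∎

Let $\mathcal E$ be the event that Lemma 4.1(c) holds at every step before $M$, and that

$$\sum_{u=s}^{t-1}\xi(u)\prec\sqrt{t-s}\qquad\text{for all }0\le s<t\le M.\tag{4.3}$$

By Azuma's inequality for conditionally sub-Gaussian increments and a union bound, $\mathcal E$ holds w.o.p.

### 4.2. Comparison inequalities for correlations

For a matching $\mathcal Q$, call $\mathbf m$ *$(\mathcal Q,y)$-aligned* if $m_e^p\ge0$ for $e\in\mathcal Q$ and $|m_e|\le y$ for $e\notin\mathcal Q$. In computations we relabel the spikes so that $\mathcal Q=\{(l,l):l\in A\}$. We set $w_l=m_{ll}S_{ll}\ge0$ for $l\in A$, and $w_l=0$ otherwise.

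**Lemma 4.2.** *Let $\mathbf m$ be $(\mathcal Q,y)$-aligned, with $N^{-1/2}\le y\le1$. On $\mathcal E$, for all $i,j$,*

$$m^+_{ij}=m_{ij}+\gamma F_{ij}+\gamma N^{-1/2}\xi_{ij}+O_\prec\big(\gamma^2(|m_{ij}|+y)\big),\tag{4.4}$$

$$F_{ij}=\mathbf 1_{(i,j)\in\mathcal Q}S_{ij}-\tfrac12\mathbf 1_{j\in A}S_{jj}\sum_lm_{il}m_{jl}-\tfrac12\sum_{l\in A}S_{ll}m_{il}m_{lj}+O_\prec(y^{p-1}).\tag{4.5}$$

*If $(i,j)$ is free for $\mathcal Q$, then*

$$m_{ij}^+=m_{ij}+\gamma S_{ij}-\tfrac12\gamma^2\nu_jm_{ij}+\gamma N^{-1/2}\xi_{ij}+O_\prec\Big(\gamma\sum_{l\in A}|S_{ll}m_{il}m_{lj}|+\gamma y^p+\gamma^2y^2\Big).\tag{4.6}$$

*Proof.* By definition,

$$F_{ij}=S_{ij}-\tfrac12\sum_{k,l}m_{il}\,(m_{kl}S_{kj}+m_{kj}S_{kl}).$$

Outside $\mathcal Q$ we have $S_{kl}\prec y^{p-1}$, which gives (4.5). If $(i,j)$ is free, every term of the double sum has a factor $|m_{il}|\le y$. In that case

$$F_{ij}=S_{ij}+O_\prec\Big(\sum_{l\in A}|S_{ll}m_{il}m_{lj}|+y^p\Big)\prec y .$$

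With $\Omega=\mathrm{sym}(\mathbf m^\top S)$ we have

$$P^\top P=S^\top S-S^\top\mathbf m\Omega-\Omega\mathbf m^\top S+\Omega^2.$$

This polynomial in $\mathbf m$ has Lipschitz constant $\prec1$ on $[-1,1]^{r\times r}$. If the entries outside $\mathcal Q$ are set to zero, it becomes diagonal and supported on $A$. By Lemma 4.1(c), the matrix $R=(I+\gamma^2\Gamma)^{-1/2}=I-\gamma^2\Gamma/2+O_\prec(\gamma^4)$ therefore satisfies

$$R_{lj}\prec\gamma^2y\ \ (l\ne j),\qquad R_{jj}=1+O_\prec(\gamma^2),\qquad R_{jj}=1-\tfrac12\gamma^2\nu_j+O_\prec(\gamma^2y)\ \ (j\notin A).$$

The first factor in (4.1) differs from $\mathbf m$ by $O_\prec(\gamma)$, and by $O_\prec(\gamma y)$ at free entries. Since $\gamma\prec y$, multiplying by $R$ gives (4.4) and (4.6). ∎

### 4.3. Stability of recovered spikes

Put $g=N^{-2c}$.

**Lemma 4.3.** *Let $\mathcal P$ be a matching and let $s_0<s_1\le M$. Suppose that $|m_e(s_0)|\ge1-2\varepsilon$ for $e\in\mathcal P$. Suppose also that, for each $s_0\le t<s_1$, the matrix $\mathbf m(t)$ is $(\mathcal Q_t,\varepsilon)$-aligned for some matching $\mathcal Q_t\supseteq\mathcal P$.*

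*Then, on $\mathcal E$ and for $s_0\le t\le s_1$, the entries of $\mathcal P$ keep their signs and have modulus at least $1-2\varepsilon$. The largest modulus $\beta(t)$ of a $\mathcal P$-blocked entry satisfies*

$$\beta(t)\prec e^{-\gamma g(t-s_0)}\beta(s_0)+N^{-p/4}.$$

*Proof.* For $(l,l)\in\mathcal P$, equations (4.4) and (4.5) give

$$m_{ll}^+=m_{ll}+\gamma S_{ll}(1-m_{ll}^2)+O_\prec(\gamma N^{-1/2}).$$

So $|m_{ll}|$ increases whenever $\varepsilon\le1-|m_{ll}|\le2\varepsilon$. One step changes it by $O_\prec(\gamma)$, which is less than $\varepsilon$. This proves the first claim. In particular $w_l\ge N^{-c}/C$ on $\mathcal P$.

Let $B$ be the vector of $\mathcal P$-blocked entries, with the norm

$$\|B\|_\omega^2=\sum\omega_{ij}^2m_{ij}^2,\qquad\omega_{ij}=(\lambda_i/\mu_j)^{1/p}.$$

This norm does not depend on $\mathcal Q_t$ or on the labeling. For a $\mathcal P$-blocked entry, (4.5) gives

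$$F_{ij}=-\big(w_j+\tfrac12w_i\big)m_{ij}-\tfrac12\mathbf 1_{i,j\in A}\,m_{ii}S_{jj}\,m_{ji}+O_\prec\big(\varepsilon\|B\|_\omega+\varepsilon^{p-1}\big).$$

Indeed, every other term in the two sums of (4.5) contains two entries outside $\mathcal Q_t$, and at least one of them is $\mathcal P$-blocked.

Write the linear part as $-\mathcal JB$. Then $\mathcal J\prec1$. The operator $\mathcal J$ splits into blocks of size one, and blocks of size two that couple $m_{ij}$ and $m_{ji}$ for $i,j\in A$. In the coordinates $(\omega_{ij}m_{ij},\omega_{ji}m_{ji})$, the off-diagonal coefficients of such a block have moduli

$$\tfrac12w_i^{1/p}w_j^{1-1/p}\qquad\text{and}\qquad\tfrac12w_j^{1/p}w_i^{1-1/p}.$$

By Young's inequality their sum is at most $(w_i+w_j)/2$. The diagonal coefficients are at least $(w_i+w_j)/2$. Hence the quadratic form of every block is at least $(w_i+w_j)/4$ times the squared norm. One of $i,j$ is an index of $\mathcal P$, so

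$$\|(I-\gamma\mathcal J)B\|_\omega\le(1-2\gamma g)\|B\|_\omega\qquad\text{for all }B.$$

Cut $[s_0,s_1]$ into windows of $\lceil1/(\gamma g)\rceil$ steps. By (4.3), the partial sums of $\gamma N^{-1/2}\xi$ within a window are $\prec\gamma^{1/2}N^{-1/2}\prec N^{-p/4}$. Let $\hat B$ be $B$ minus these partial sums. Since $\gamma\varepsilon\le\varepsilon^{p-1}\le N^{-p/4}$, equation (4.4) gives

$$\|\hat B^+\|_\omega\le(1-\gamma g)\|\hat B\|_\omega+O_\prec(\gamma N^{-p/4}).$$

For $t$ in a window starting at $s$, it follows that

$$\|B(t)\|_\omega\le e^{-\gamma g(t-s)}\|B(s)\|_\omega+O_\prec(N^{-p/4}).$$

The errors from successive windows form a geometric series, which proves the bound on $\beta$. ∎

## 5. Proofs of full recovery of spikes

### 5.1. Proof of Theorem 3.1(a) and (b)

We work on $\mathcal E$, up to time $\tau\wedge M$. Bounds on entries refer to their moduli. Each selection is followed by three phases.

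- The *ascent* lasts until the selected entry has modulus at least $1-\varepsilon$.
- The *relaxation* consists of the next $\lceil p\log N/(\gamma g)\rceil\prec\gamma^{-1}$ steps.
- The *search* lasts until the next selection.

The process starts in a search phase. We prove the following by induction on time.

**(I1)** Selected entries keep their signs. During an ascent or a relaxation, free entries are at most $3\varepsilon'$ and blocked entries are $\prec\varepsilon'$. In particular, no further selection or breakdown occurs in these phases.

**(I2)** Let $\mathcal P$ be the matching during a search. Throughout this search and the next ascent, the entries of $\mathcal P$ are at least $1-2\varepsilon$ and the $\mathcal P$-blocked entries are at most $\rho$.

These statements imply that $\mathbf m(t)$ is $(\mathcal P_t,\varepsilon)$-aligned for $t<\tau$. The thresholds $\rho$ and $\varepsilon'$ are fixed, so constants do not accumulate from one selection to the next.

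**Ascent.** Let $\mathcal P$ be the matching before the selection. Label the new entry $(n,n)$ and put $x=m_{nn}$. We may assume $x>0$, replacing $v_n$ by $-v_n$ if necessary when $p$ is even. Initially $\varepsilon\le x\le2\varepsilon$, and the other $\mathcal P$-free entries are at most $\varepsilon'$.

Suppose that so far $\varepsilon/2\le x<1-\varepsilon$, the other $\mathcal P$-free entries are at most $2\varepsilon'$, and fewer than $\gamma^{-2}L^{-2}$ steps have elapsed. Apply (4.4) and (4.5) with $y=2\varepsilon'$, and use (I2) and $\rho^2\le\varepsilon'^{\,p-1}$. Every $\mathcal P$-free entry then satisfies

$$m_{ij}^+=m_{ij}+\gamma F^\circ_{ij}+\gamma N^{-1/2}\xi_{ij}+\gamma\,O_\prec\big(\varepsilon'^{\,2}x^{p-1}+\varepsilon'^{\,p-1}+\gamma|m_{ij}|\big),\tag{5.1}$$

where

$$F^\circ_{nn}=p\lambda_n\mu_nx^{p-1}(1-x^2),\qquad F_{ij}^\circ=-w_n\big(\mathbf 1_{j=n}+\tfrac12\mathbf 1_{i=n}\big)m_{ij}\quad\text{for }(i,j)\ne(n,n).$$

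By (4.3), the partial sums of $\gamma N^{-1/2}\xi_{ij}$ since the selection are at most $N^{-1/2}=\varepsilon/K$. Let $\hat m_{ij}$ and $\hat x$ be the entries minus these partial sums.

For $k\ge1$ we have $x^k(1-x^2)\ge\varepsilon^k/C_k$. So the error in (5.1) at $(n,n)$ is $\prec\gamma F^\circ_{nn}/L$, and

$$\hat x^+-\hat x\ge\tfrac14\gamma p\lambda_n\mu_n\,\hat x^{p-1}(1-\hat x^2).$$

Thus $\hat x$ increases, and $x$ stays above $\varepsilon/2$. For dyadic $d\le1/4$, the number of steps with $\hat x\in[d,2d]$ is $\prec\gamma^{-1}d^{2-p}$. The number of steps with $1-\hat x\in[d,2d]$ is $\prec\gamma^{-1}$. Summing over $d$, we find that over the ascent

$$\#\{\text{steps}\}\prec\gamma^{-1}\varepsilon^{2-p}=a\gamma^{-2}K^{2-p},\qquad\gamma\sum x^{p-1}\prec1.\tag{5.2}$$

In particular, the bound of $\gamma^{-2}L^{-2}$ steps is never reached.

For the other $\mathcal P$-free entries, (5.1) expresses $\hat m_{ij}^+$ as a convex combination of $\hat m_{ij}$ and a number of modulus at most $N^{-1/2}$, plus an error. By (5.2), the moduli of the errors sum to

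$$O_\prec\big(\varepsilon'^{\,2}+\varepsilon'^{\,p-1}\varepsilon^{2-p}\big)=O_\prec(\varepsilon'/L).$$

These entries therefore stay below $2\varepsilon'$. This closes the induction during the ascent.

**Relaxation and search.** At the end of the ascent, all entries outside the enlarged matching are at most $2\varepsilon'$. Apply Lemma 4.3 to this matching, from that time until the end of the next ascent. It gives the bound on blocked entries in (I1), and it gives (I2).

By (4.6) and (4.3), a free entry moves by $O_\prec(\varepsilon^2+N^{-p/4})$ during the relaxation. This is less than $\varepsilon'$, which completes the induction. Part (a) follows from (I1), (I2), Lemma 4.3 and (5.2).

**The equation for free entries.** Multiply (4.6), with $y=\varepsilon$, by $\sqrt N$. The main terms are those of (3.1), because

$$\sqrt N\gamma S_{ij}=\tfrac12\gamma^2\nu_j\kappa_{ij}z_{ij}^{p-1}.$$

Among the errors, we have

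$$\sqrt N\big(\gamma\varepsilon^p+\gamma^2\varepsilon^2+\gamma\rho^2\big)\prec\gamma^2K^pN^{-1/2}.$$

By (I2), this accounts for the whole error during a search. During an ascent there is an additional error $O_\prec(\gamma K^2N^{-1/2}|x|^{p-1})$ per step. During a relaxation the additional error is $O_\prec(\gamma K^2N^{-1/2})$ per step. By (5.2), these additional errors sum to $O_\prec(K^2N^{-1/2})$ over all of the at most $r$ selections. Since $K^p=N^{1/100}$, part (b) follows. ∎

### 5.2. An Itô formula for free entries

Let $\mathcal A_ef=\frac{\nu_e}2(f''-U_e'f')$ be the generator of (1.3). On $\mathcal E$, the increments of $z_e$ before $\sigma_e$ are $\prec\gamma$. Hence $|z_e(t)|\le K+1$ for $t\le\sigma_e$.

**Lemma 5.1.** *Let $f$ be a deterministic function whose first three derivatives are bounded by $\Lambda$ on an interval $J$. W.o.p., for all $e$ and all $s\le t\le\sigma_e$ such that $z_e(s),\dots,z_e(t)\in J$,*

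$$\Big|f(z_e(t))-f(z_e(s))-\sum_{u=s}^{t-1}\big[\gamma^2\mathcal A_ef(z_e(u))+\gamma f'(z_e(u))\xi_e(u)\big]\Big|\le\Lambda N^{-1/4}\big(1+\gamma^2(t-s)\big).$$

*Proof.* By (3.1), one increment of $z_e$ equals $\gamma\xi_e+O(\gamma N^{-1/3})$. By Taylor's formula, the corresponding increment of $f(z_e)$ is

$$f'(z_e)\big(\gamma^2b_e+\gamma\xi_e+E_e\big)+\tfrac12\gamma^2f''(z_e)\xi_e^2+O_\prec(\Lambda\gamma^2N^{-1/3}).$$

The sum of the $|E_e|$ is bounded in Theorem 3.1(b). By Lemma 4.1(b), the conditional mean of $\xi_e^2$ is $\nu_e+O_\prec(\varepsilon)$. Replacing $\xi_e^2$ by its conditional mean leaves a martingale with conditionally sub-exponential increments. By Bernstein's inequality and a union bound over $s,t$, this martingale contributes w.o.p.

$$O_\prec\big(\Lambda\gamma^2\sqrt{t-s}\big)=O_\prec\big(\Lambda\gamma(1+\gamma^2(t-s))\big).\qquad∎$$

Let $u_e\ge0$ be the solution of $\mathcal A_eu_e=-1$ given by Lemma A.1.

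**Corollary 5.2.** *Suppose that $\sup|u_e'|\prec1$. Let $s$ be a stopping time, and let $\mathcal B\in\mathcal F_s$ be contained in $\{s<\sigma_e\}$. Then*

$$\mathbb E\big[\gamma^2(\sigma_e-s)\mathbf 1_{\mathcal B}\big]\le2\,\mathbb E\big[u_e(z_e(s))\mathbf 1_{\mathcal B}\big]+N^{-1/6}.$$

*Proof.* We have $u_e''=U_e'u_e'-2/\nu_e$. So the first three derivatives of $u_e$ are $\prec K^{2p}$ on $[-K-1,K+1]$, and we may take $\Lambda=N^{1/20}$. Since $u_e\ge0$, Lemma 5.1 gives w.o.p. on $\mathcal B$

$$\tfrac12\gamma^2(\sigma_e-s)\le u_e(z_e(s))+\gamma\sum_{t=s}^{\sigma_e-1}u_e'(z_e(t))\xi_e(t)+N^{-1/5}.$$

Take expectations and use optional stopping. The exceptional event contributes a negligible amount, because all terms have polynomially bounded second moments. ∎

### 5.3. Proof of Theorem 3.1(c)

**Step 1: a breakdown requires two large entries.** We have $b_e\ge L$ on $[L/2,\infty)$. For odd $p$ the same bound holds on $(-\infty,-L/2]$. Suppose that a free entry stays in one of these regions for $\Delta/\gamma^2$ steps. On $\mathcal E$, its total change is at least

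$$L\Delta-L^{1/10}\sqrt\Delta-N^{-1/3}(1+\Delta)\ge-1 .$$

So an entry that reaches $L$ stays above $L-1$ until time $\sigma_e$. For odd $p$, no entry falls below $-L$ up to time $\sigma_e$. For even $p$, the drift is odd and negative values are handled by symmetry.

On $\mathcal E\cap\{\tau\le M\}$ there are therefore two entries $e\ne e'$ with

$$\sigma_e=\sigma_{e'}=\tau,\qquad z_e(\tau)^p\ge L^{4p},\qquad z_{e'}(\tau)^p\ge L^{4p}.\tag{5.3}$$

Fix a pair $e\ne e'$ and put $\sigma=\sigma_e\wedge\sigma_{e'}$. Let $s\le\sigma$ be the first time at which both entries satisfy $z^p\ge L^p$. If there is no such time, (5.3) fails. Otherwise we condition on $\mathcal F_s$. By symmetry we may assume that both entries are positive at time $s$. We may also assume that one of them is at most $L+1$, since this holds on $\mathcal E$.

**Step 2: remaining time and remaining variance.** For $k\in\{1,3\}$ and $z\ge L/2$, define

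$$\Theta_k^e(z)=\int_z^\infty b_e(y)^{-k}\,dy,\qquad\ell_k=L^{1-k(p-1)}.$$

On this range $b_e(z)$ is comparable to $\kappa_ez^{p-1}$. Hence

$$\Theta^e_k\prec\ell_k,\qquad\ell_k\prec\Theta^e_k(L+1),\qquad\Theta^e_k(L^4)\prec\ell_k^4\le\ell_kL^{-p}.$$

The last inequality uses $3(p-2)\ge p$. The first three derivatives of $\Theta_k^e$ are bounded by one, and

$$\mathcal A_e\Theta_k^e=-b_e^{1-k}\big(1+O_\prec(L^{-p})\big).$$

Put $\Delta=\gamma^2(\sigma-s)$. Below, sums run over $s\le t<\sigma$, and $b_e$ is evaluated at $z_e(t)$. Lemma 5.1 gives w.o.p.

$$\Theta_k^e(z_e(\sigma))=\Theta_k^e(z_e(s))-\big(1+O_\prec(L^{-p})\big)\gamma^2\sum b_e^{1-k}-\gamma\sum b_e^{-k}\xi_e+O\big(N^{-1/4}(1+\Delta)\big).$$

By Azuma's inequality and a union bound over time windows, the martingale term is $\prec L^{-k(p-1)}\sqrt\Delta$ w.o.p. Taking $k=1$ and using $\Theta_1^e\ge0$, we get $\Delta\prec\ell_1$. The martingale term is then $\prec\ell_kL^{-p/2}$. Note also that $N^{-1/4}\le\ell_3L^{-p}$.

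On the event (5.3) we conclude that, w.o.p.,

$$\Theta_1^e(z_e(s))-\gamma\sum\xi_e/b_e=\Delta+O_\prec(\ell_1L^{-p}),\tag{5.4}$$

$$\gamma^2\sum b_e^{-2}=\Theta_3^e(z_e(s))+O_\prec(\ell_3L^{-p/2}).\tag{5.5}$$

The same identities hold for $e'$, with the same $\Delta$.

**Step 3: anti-concentration.** Define the $\mathcal F_s$-measurable number

$$\varsigma^2=\nu_e\Theta_3^e(z_e(s))+\nu_{e'}\Theta_3^{e'}(z_{e'}(s)).$$

One of the two entries is at most $L+1$, so $\ell_3\prec\varsigma^2$. Consider the martingale

$$D_t=\frac1\varsigma\Big[\Theta_1^e(z_e(s))-\Theta_1^{e'}(z_{e'}(s))-\gamma\sum_{u=s}^{t-1}\Big(\frac{\xi_e(u)}{b_e(z_e(u))}-\frac{\xi_{e'}(u)}{b_{e'}(z_{e'}(u))}\Big)\Big].$$

We stop it at $\sigma$. We also stop it if $z_e$ or $z_{e'}$ falls below $L/2$, or if a correlation in the row of $e$ or $e'$ exceeds $\varepsilon$ in modulus. On $\mathcal E$, neither happens before $\sigma$.

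Let $h$ be the Euclidean norm of the two coefficients in an increment of $D$. Then $h\prec\gamma L^{(p-2)/2}$. By Lemma 4.1, the increment has conditional third absolute moment at most $Ch^3$ and conditional variance at least $h^2/C$. So Lemma B.1 applies with $\theta=1/L$.

Subtract the two copies of (5.4), and note that $\ell_1L^{-p}=\ell_3^{1/2}L^{-p/2}$. This gives $D_\sigma\prec L^{-p/2}$. By (5.5) and Lemma 4.1(b), the predictable variation satisfies $\langle D\rangle_\sigma=1+O_\prec(L^{-p/2}+\varepsilon)$.

Since $p\ge3$, the event (5.3) thus forces, w.o.p., $|D_\sigma|\le\sqrt\theta$ and $|\langle D\rangle_\sigma-1|\le\theta$. By Lemma B.1 this has probability at most $CL^{-1/2}$. A union bound over at most $r^4\prec1$ pairs proves (c). ∎

### 5.4. Proof of Theorem 3.2

Put $\kappa=2\lambda_r/(C_0a)$. Then $\kappa_e\ge\kappa\ge2/C_0^2$ for all $e$.

**Step 1: a test function.** For $n$ larger than a constant, set $R=(n/\kappa)^{1/p}$ and $\psi(z)=n\arctan(z/R)$. Let $f=e^\psi$ for odd $p$, and $f=\cosh\psi$ for even $p$. Then

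$$e^{-2n}\le f\le e^{2n},\qquad|f'|\le(n/R)f.$$

With $y=z/R$ we have

$$\psi'=\frac{n/R}{1+y^2},\qquad|\psi''|\le\frac{\psi'}R,\qquad\kappa|z|^{p-1}=\frac nR|y|^{p-1}.$$

Also $\tanh|\psi|\ge1/2$ when $|y|\ge1$. For either parity of $p$, it follows that

$$\frac2{\nu_e}\frac{\mathcal A_ef}f\ge\psi'\Big(\psi'+\frac n{2R}|y|^{p-1}\mathbf 1_{|y|\ge1}-|z|-\frac1R\Big)\ge\Big(\frac nR\Big)^2\Big(\frac14-\frac{R^2+1}n\Big).$$

Now $R^2/n=\kappa^{-2/p}n^{2/p-1}$ is small for large $n$. Hence, for every $e$,

$$\mathcal A_ef\ge\theta f,\qquad\text{where }\theta=\frac p{16C_0^2}\Big(\frac nR\Big)^2.\tag{5.6}$$

**Step 2: from $k$ free rows to $\sqrt k$.** Let $s_n$ be the first time at which fewer than $e^{10n}$ rows are unmatched, capped at $\tau\wedge M$. If $e^{10n}>r$, then $s_n=0$. Suppose that $e^{10n}\le r$, and put

$$q=\lceil e^{10n}\rceil,\qquad t_n=\lceil10n/(\gamma^2\theta)\rceil .$$

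If $s_n>s_{2n}+t_n$, then some $q\times q$ submatrix stays free during $[s_{2n},s_{2n}+t_n]$. Given $\mathcal F_{s_{2n}}$, there are at most $e^{40nq}$ candidates. Fix one, and let $\Phi_t$ be the average of $f(z_e(t))$ over its $q^2$ entries.

Consider the martingale with increments $\gamma q^{-2}\sum_ef'(z_e)\xi_e$, started at $s_{2n}$ and stopped when one of these entries ceases to be free. By Lemma 4.1(a), its sub-Gaussian variance over $t_n$ steps is at most

$$C\gamma^2t_n\,q^{-2}(n/R)^2e^{4n}\le Cnq^{-2}e^{4n}.$$

By the maximal form of Azuma's inequality, its modulus exceeds $e^{-2n}/4$ during these steps with probability at most

$$2\exp\big(-q^2e^{-8n}/(Cn)\big)\le2\exp(-qe^n).$$

For large $n$, the union over all candidates has probability at most $e^{-n}$.

The derivatives of $f$ and the duration $\gamma^2t_n$ are $\prec1$. So the error in Lemma 5.1 is $\prec N^{-1/4}$, which is less than $e^{-2n}/4$. Outside the exceptional events, (5.6) shows that a submatrix which stays free satisfies

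$$\Phi_t\ge\tfrac12e^{-2n}+\gamma^2\theta\sum_{u=s_{2n}}^{t-1}\Phi_u\qquad\text{for }s_{2n}\le t\le s_{2n}+t_n .$$

By induction on $t$, and since $\gamma^2\theta\le1$,

$$\Phi_{s_{2n}+t_n}\ge\tfrac12e^{-2n}(1+\gamma^2\theta)^{t_n}\ge\tfrac12e^{3n}.$$

This contradicts $f\le e^{2n}$. Therefore, with probability at least $1-e^{-n}-N^{-1}$,

$$\gamma^2(s_n-s_{2n})\le\gamma^2t_n\le C\kappa^{-2/p}n^{2/p-1}.$$

**Step 3: conclusion.** Choose a large constant $n_0=n_0(\eta)$, and sum the last bound over $n=n_0,2n_0,4n_0,\dots$ with $e^{10n}\le r$. The sum is bounded uniformly in $r$, because $2/p<1$. So $\gamma^2s_{n_0}\le C\kappa^{-2/p}$ with probability at least $1-\eta/2$.

At most $e^{20n_0}$ entries satisfy $s_{n_0}<\sigma_e$. By Corollary 5.2 and Lemma A.1(a),

$$\mathbb E\Big[\gamma^2\max_e(\sigma_e-s_{n_0})_+\Big]\le Ce^{20n_0}\kappa^{-2/p}+r^2N^{-1/6}\le C'e^{20n_0}\kappa^{-2/p}.$$

Markov's inequality completes the proof. ∎

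**Proof of Remark 1.2.** Here $z_e(0)^p>0$ for all $e$. Corollary 5.2 with $s=0$ and Lemma A.1(a) give

$$\mathbb E[\gamma^2\sigma_e\mid X_0]\le Ca|z_e(0)|^{2-p}+N^{-1/6}.$$

The finitely many variables $1/|z_e(0)|$ are tight, so $\gamma^2\max_e\sigma_e/a$ is tight. Since $\gamma^2M=a^2\alpha\gg a\gg L^{-1}$, we conclude as in the proof of Theorem 1.1. ∎

## 6. Proofs for fixed rank

We now assume (F), and constants may depend on $r$ and the SNRs. The vector $(z_e(0))_e$ converges in law to a standard Gaussian vector and has bounded moments.

In the proofs of Theorems 1.4 and 1.5 we apply the preceding sections with the horizon $M'=\max(M,N^{p-1})$, and we work on $\{\tau>M'\}$. By Theorem 3.1(a), if $e=(i,j)$ is selected before $M'/2$, then w.o.p.

$$\pi_N(j)=i,\qquad\sigma_e\le T_j\le\sigma_e+\lceil\gamma^{-2}L^{-1}\rceil.\tag{6.1}$$

**Lemma 6.1.** *Suppose that $\sigma_e\le t_e^+<M'$ for all $e$, and that $\sigma_e\ge t_e^-$ for all selected $e$. Let $\{e_1,\dots,e_r\}$ be a matching such that $t_{e_k}^+<t_e^-$ whenever $e\ne e_k$ is free for $\{e_1,\dots,e_{k-1}\}$. Then the selected entries are $e_1,\dots,e_r$.*

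*Proof.* Assume that $e_1,\dots,e_{k-1}$ are selected. At time $\sigma_{e_k}$, some entry $e$ in the row or column of $e_k$ is selected. The selected entries form a matching, so $e$ is free for $\{e_1,\dots,e_{k-1}\}$. Since $t_e^-\le\sigma_e=\sigma_{e_k}\le t_{e_k}^+$, we must have $e=e_k$. ∎

### 6.1. Proof of Theorem 1.5

By Dynkin's formula and Lemma A.1, $\mathbb E\zeta_e\le\sup u_e<\infty$. For odd $p$ the drift is positive on the negative half-line, so the explosion is to $+\infty$.

Condition on $Z_e(0)$ and choose $R>|Z_e(0)|$. By Girsanov's theorem, the exit time from $[-R,R]$ has an atomless law with unbounded support. Given the exit point, the remaining time to explosion is independent of this exit time. So the law of $\zeta_e$ is also atomless with unbounded support. In particular the $\zeta_e$ are almost surely distinct.

From time $\sigma_e$ on, replace $\xi_e(t)$ by independent $\mathcal N(0,\nu_e)$ variables. Consider the vector martingale

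$$s\mapsto\Big(\gamma\sum_{t<s/\gamma^2}\xi_e(t)\Big)_e .$$

By Lemma 4.1, its predictable covariation converges in probability to $s\,\mathrm{diag}(\nu_e)$, and its largest jump on a bounded interval tends to zero in $L^2$. The martingale functional central limit theorem [7, Theorem 7.1.4] then gives convergence to $(\sqrt{\nu_e}B_e)_e$, with independent Brownian motions $B_e$. This holds conditionally on $X_0$, so the limit is independent of the initial values.

By Skorokhod's representation, we may assume that the initial values and these martingales converge almost surely. The drift $b_e$ is locally Lipschitz. So (3.1) and Gronwall's inequality show that, for every $\vartheta>0$,

$$\sup_{0\le s\le\gamma^2\sigma_e\wedge(\zeta_e-\vartheta)_+}\big|z_e(\lfloor s/\gamma^2\rfloor)-Z_e(s)\big|\to0\quad\text{in probability}.\tag{6.2}$$

The path $Z_e$ is bounded on $[0,(\zeta_e-\vartheta)_+]$, while $K\to\infty$. Therefore

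$$\mathbb P\big(e\text{ is selected and }\gamma^2\sigma_e<\zeta_e-\vartheta\big)\to0.\tag{6.3}$$

Next fix $R$, and let $s_R$ be the first time at which $z_e^p\ge R^p$. By (6.2), on $\{\gamma^2\sigma_e>\zeta_e\}$ we have $\gamma^2s_R\le\zeta_e$, up to an event of vanishing probability. Corollary 5.2 at time $s_R$ and Lemma A.1(a) give

$$\limsup_N\mathbb P(\gamma^2\sigma_e>\zeta_e+\vartheta)\le CR^{2-p}/\vartheta .$$

As $R$ is arbitrary, this limit is zero.

On the event that the $\zeta_e$ differ pairwise by more than $2\vartheta$, we can thus apply Lemma 6.1 to the greedy sequence, with $t_e^\pm=\gamma^{-2}(\zeta_e\pm\vartheta)$. Use (6.1), recall that $\gamma^2=a^2N^{2-p}$, and let $\vartheta\to0$. ∎

### 6.2. Proof of Theorem 1.4

Fix an entry $e$ and a small $\vartheta>0$, and drop the index $e$ from $U_e$, $H_e$ and $\kappa_e$. We have $1\ll H\ll\log N$. The top of the barrier is at $z_*=\kappa^{-1/(p-2)}$, and $z_*^2=2pH/(p-2)$.

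By Corollary 5.2, Lemma A.1(b) and Markov's inequality,

$$\mathbb P\big(\gamma^2\sigma_e>e^{(1+2\vartheta)H}\big)\to0 .$$

For a lower bound on the selection time, take $f=e^{(1-\vartheta)U}$ on $[-z_*-1,z_*+1]$. Its first three derivatives are $N^{o(1)}$ there, and

$$\mathcal A_ef=\tfrac12\nu_e(1-\vartheta)\,f\,\big(U''-\vartheta U'^2\big).$$

On $[-z_*,z_*]$ we have $U''\le p$. Wherever $U''>0$, we have $\kappa z^{p-2}<1/2$, and so $|U'|\ge|z|/2$. Thus $\mathcal A_ef$ can be positive only where $z^2\le4p/\vartheta$. It follows that $\mathcal A_ef\le C_\vartheta$ on $[-z_*,z_*]$.

Stop $z_e$ when it leaves $(-z_*,z_*)$, or at $\sigma_e$, or after $\lfloor\gamma^{-2}e^{(1-2\vartheta)H}\rfloor$ steps, whichever comes first. The increments are $\prec\gamma$, so $U\ge H-1$ at an exit point. Take expectations in Lemma 5.1, as in Corollary 5.2. For $|z_e(0)|\le R$, the probability of an exit by this stopping time is at most

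$$e^{-(1-\vartheta)(H-1)}\big(C_R+C_\vartheta e^{(1-2\vartheta)H}\big)+o(1)\to0 .$$

A selected entry must have exited, since $K>z_*$, and $z_e(0)$ is tight. So the time bounds in Lemma 6.1 hold with probability tending to one, with

$$t_e^\pm=\gamma^{-2}e^{(1\pm2\vartheta)H_e}.$$

If $i,j\ge k$ and $(i,j)\ne(k,k)$, then $H_{ij}/H_{kk}$ is a constant larger than one. For small $\vartheta$, Lemma 6.1 therefore shows that the selected entries are $(1,1),\dots,(r,r)$.

The formula for $T_j$ follows from (6.1), because $\gamma^{-2}=N^{p-2}/a^2$ and $\log a=o(H_{jj})$. If $\liminf(\log\alpha)/H_{rr}>1$, then $M\ge t^+_{jj}+\gamma^{-2}$ for all $j$, provided $\vartheta$ is small. Theorem 3.1(a) then gives the statement at time $M$. ∎

### 6.3. Proof of Theorem 1.3

Passing to a subsequence, we may assume that $\alpha\to\alpha_\infty<\infty$ and $a\to a_\infty\in[0,\infty]$. Let $\mathbf z=\sqrt N\mathbf m$, and let $\|\cdot\|$ be the Frobenius norm. The identity (4.1) and Lemma 4.1 hold for every step size. Also,

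$$\sqrt N\|F\|\le CN^{-\frac{p-2}2}\|\mathbf z\|^{p-1}.\tag{6.4}$$

**Case $0<a_\infty<\infty$.** Before the first selection or breakdown, all correlations are at most $\varepsilon\le N^{-1/4}$ in modulus. By (6.3) and Theorem 3.1(c),

$$\liminf q_N\ge\mathbb P\big(\min_e\zeta_e>a_\infty^2\alpha_\infty\big).$$

This probability is positive, and it equals one if $\alpha_\infty=0$.

**Case $a_\infty=0$.** By (4.1), $\|\mathbf z^+\|\le\|\mathbf z+\gamma\sqrt NF+\gamma\xi\|$. Fix $R$. While $\|\mathbf z\|\le R$, the expected increment of $\|\mathbf z\|^2$ is at most $C_R\,aN^{2-p}$, by (6.4). Optional stopping gives

$$\mathbb P\big(\max_{t\le M}\|\mathbf z(t)\|>R\big)\le(r^2+C_R\,a\alpha)/R^2 .$$

Letting $N\to\infty$ and then $R\to\infty$ shows that $q_N\to1$.

**Case $a_\infty=\infty$.** Put

$$\bar\gamma=\gamma\wedge1,\qquad\bar a=\bar\gamma N^{\frac{p-2}2}\to\infty,\qquad R=\bar a^{\frac1{2p-4}}\le N^{1/4}.$$

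By Lemma 4.1(c), there is $c_1>0$ such that w.o.p. $\Gamma\succeq c_1I$ at every step. We kill the process when this fails. Until then, (4.1) gives $\|\mathbf z^+\|\le\|\mathbf y+\chi\|$, where

$$\mathbf y=\frac{\mathbf z+\gamma\sqrt NF}{(1+c_1\gamma^2)^{1/2}},\qquad\chi=\frac{\gamma\xi}{(1+c_1\gamma^2)^{1/2}}.$$

The variable $\chi$ is conditionally centered, with $\mathbb E\|\chi\|^k\le C_k\bar\gamma^k$. While $\|\mathbf z\|\le R$, (6.4) gives $\sqrt N\|F\|\le C\bar\gamma\bar a^{-1/2}\|\mathbf z\|$. Hence $\|\mathbf y\|\le(1-c_2\bar\gamma^2)\|\mathbf z\|$ for some $c_2>0$.

Take $q=3(p-2)$. Expanding the power and using that $\chi$ is centered,

$$\mathbb E\|\mathbf y+\chi\|^{2q}\le(1-c_2\bar\gamma^2)\|\mathbf z\|^{2q}+C\bar\gamma^2\big(1+\|\mathbf z\|^{2q-2}\big)\le\|\mathbf z\|^{2q}+C'\bar\gamma^2 .$$

We have $M\bar\gamma^2=\alpha\bar a^2$ and $R^{2q}=\bar a^3$. Optional stopping gives

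$$\mathbb P\big(\max_{t\le M}\|\mathbf z(t)\|>R\big)\le C(1+\alpha\bar a^2)/\bar a^3+o(1)\to0 .$$

So $q_N\to1$ in this case as well. ∎

## Appendix A. The mean explosion time

**Lemma A.1.** *Let $U(z)=z^2/2-\kappa z^p/p$, and let $\nu$ lie in a fixed compact subset of $(0,\infty)$. There is a smooth function $u\ge0$ with $\frac\nu2(u''-U'u')=-1$ and the following properties.*

*(a) If $\kappa\ge\kappa_0>0$, then $u\le C\kappa^{-2/p}$ and $|u'|\le C$. Also $u(z)\le C\kappa^{-1}|z|^{2-p}$ whenever $z^p>0$. Here $C$ depends on $\kappa_0$.*

*(b) If $\kappa\le1$, then $u+|u'|\le Cz_*^2e^{H}$, where $z_*=\kappa^{-1/(p-2)}$ and $H=U(z_*)$.*

*Proof.* Let $y_*=-\infty$ for odd $p$, and $y_*=0$ for even $p$. Define

$$h(y)=\int_{y_*}^ye^{U(y)-U(x)}dx,\qquad u(z)=\frac2\nu\int_z^\infty h(y)\,dy .$$

Then $h'=U'h+1$, which gives the equation for $u$. For odd $p$ we have $h>0$. For even $p$, the function $h$ is odd and positive on $(0,\infty)$. In both cases $u\ge0$.

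Part (a) follows by integrating the bound

$$|h(y)|\le C\kappa^{-1/p}\big(1+\kappa^{1/p}|y|\big)^{1-p}.$$

To prove it, rescale the variable by $\kappa^{-1/p}$. The potential becomes $U(y)=\vartheta y^2/2-y^p/p$ with $\vartheta=\kappa^{-2/p}$ bounded, and we must show $|h(y)|\le C(1+|y|)^{1-p}$. This is clear for bounded $y$.

For large $y>0$ and $x\in[y/2,y]$, we have $U(y)-U(x)\le-y^{p-1}(y-x)/C$. This range contributes at most $Cy^{1-p}$. The range $x\le y/2$ contributes at most $Cy\exp\big((y/2)^p/p-y^p/(2p)\big)$, which is smaller. For $y<0$ and odd $p$, we have $U'\le-|y|^{p-1}$ on $(-\infty,y]$, so $h(y)\le|y|^{1-p}$. For even $p$ we use that $h$ is odd.

For (b), let $\hat U$ and $\hat h$ correspond to $\kappa=1$, so that $U(z_*y)=z_*^2\hat U(y)$. On the range of integration, $\hat U(y)-\hat U(x)\le\hat U(1)$. Since $z_*\ge1$,

$$z_*^2\big(\hat U(y)-\hat U(x)\big)\le H+\hat U(y)-\hat U(x).$$

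Thus $|h(z_*y)|\le z_*e^H|\hat h(y)|$. The function $\hat h$ is bounded and integrable by the proof of (a), and (b) follows. ∎

## Appendix B. Anti-concentration for martingales

The proof below is the usual heat-kernel form of Lindeberg's method.

**Lemma B.1.** *Let $0<\theta\le1$. Let $(D_t)_{0\le t\le n}$ be a martingale with any initial value, and with predictable variation $\langle D\rangle$ starting from $0$. Suppose that*

$$\mathbb E\big[|D_{t+1}-D_t|^3\mid\mathcal F_t\big]\le\theta^2\big(\langle D\rangle_{t+1}-\langle D\rangle_t\big)\qquad\text{for all }t.$$

*Then, for an absolute constant $C$,*

$$\mathbb P\big(\exists t\le n:\ |D_t|\le\sqrt\theta,\ |\langle D\rangle_t-1|\le\theta\big)\le C\sqrt\theta .$$

*Proof.* Let $d_t=\langle D\rangle_{t+1}-\langle D\rangle_t$. Jensen's inequality gives $d_t\le\theta^4$. For $v\le1+\theta$, define

$$\varphi(x,v)=(1+2\theta-v)^{-1/2}\exp\Big(-\frac{x^2}{2(1+2\theta-v)}\Big).$$

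Then

$$\partial_v\varphi+\tfrac12\partial_x^2\varphi=0,\qquad|\partial_x^3\varphi|\le C\theta^{-2},\qquad|\partial_v^2\varphi|\le C\theta^{-5/2}.$$

Suppose that $\langle D\rangle_{t+1}\le1+\theta$, and expand $\varphi$ at $(D_t,\langle D\rangle_{t+1})$. The conditional expected increment of $\varphi(D_t,\langle D\rangle_t)$ is at most

$$C\theta^{-2}\cdot\theta^2d_t+C\theta^{-5/2}d_t^2\le C'd_t .$$

Stop at the first $t$ at which the event in the statement occurs, or $\langle D\rangle_{t+1}>1+\theta$, or $t=n$. This is a stopping time, because $\langle D\rangle$ is predictable. The expectation of $\varphi$ at this time is at most $1+2C'$. On the event in the statement, $\varphi\ge(3\theta)^{-1/2}e^{-1/2}$ at this time. Markov's inequality completes the proof. ∎
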